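# The Exact Limiting Sparsity of Quantized Adaptive Subgradient Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient quantization saves communication in distributed training, and $\ell_1$ regularization saves storage. Xu et al. combine the two in QCMD adagrad and argue that quantization error makes the model denser, but their regret bounds do not count zeros. We ask how sparse the iterates are, and which unbiased quantizer makes them sparsest. Under regularity conditions, we prove that a strictly inactive coordinate is exactly zero with limiting probability
$$\exp\Big(-\sum_{n\ge1}\tfrac1n\,\mathbb P(|\bar q_n|>\lambda)\Big),$$
where $\lambda$ is the regularization coefficient and $\bar q_n$ averages $n$ independent quantized gradients of that coordinate at the optimum. The limit does not depend on the learning rate, and the formula also covers ordinary proximal SGD. Quantization error does not determine this limit, and an unbiased quantizer can produce a *sparser* model than full precision. We derive a ceiling for all unbiased quantizers and give a two-bit quantizer that is always within a universal factor of it. Among regular unbiased quantizers, it is asymptotically optimal in both the very dense and the very sparse regime.

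## 1 Introduction

Large models are expensive to train across machines and expensive to store. Xu et al. [1] address both costs with QCMD adagrad and QRDA adagrad, which feed quantized gradients to the adaptive composite mirror descent and dual averaging methods of [2]. They bound the regret and observe that the choice of quantizer changes the sparsity of the model. They attribute this to quantization error, and therefore choose a quantizer whose error is small.

A regret bound cannot confirm this explanation, because it does not distinguish a tiny weight from a zero weight. The distinction matters most for mirror descent. Even after the iterates have nearly converged, one large stochastic gradient can push a coordinate off zero. Sparsity is then the fraction of time that the coordinate spends at zero. To our knowledge this fraction has not been computed before, even without quantization.

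Our contributions are the following.

- We determine the limiting sparsity of QCMD adagrad and the limit law of its inactive coordinates. The main step is a factorization of the soft-thresholded random walk. It also gives an exact identity between the sparsity of mirror descent and that of dual averaging.
- We show that four unbiased schemes with the same mean squared error can multiply the full-precision sparsity by $2/3$, $1$, $4/3$ and $8/3$ when $\lambda$ is small.
- We bound the sparsity attainable by any unbiased quantizer, and nearly attain the bound with two bits per coordinate. For centered noise and small $\lambda$, this quantizer more than doubles the full-precision sparsity. For truncated Gaussian noise and large $\lambda$, it reduces the rate of false nonzeros by an unbounded factor.

## 2 Related Work

Three lines of work are relevant.

**Gradient quantization.** QSGD [3], TernGrad [4] and random sparsification [5] are unbiased schemes whose analyses rest on second moments. Threshold quantization [6], which [1] adopts, is biased and minimizes the Euclidean error among scaled ternary vectors. Our quantizer uses ordinary stochastic rounding. What is new is the placement of its levels and the criterion that they optimize.

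**Stochastic optimization.** Dual averaging [7] identifies the optimal support under nondegeneracy [8, 9], as do variance-reduced and normal-map methods [10, 11]. Examples in [9, 10, 11] show that projected and proximal SGD can fail to do so, and Qin and Liang [12] give identification conditions for mini-batches. These results concern whether identification occurs. Ours gives the frequency of zeros when it does not.

The closest optimization work is by Law, Walton and Yang [13]. They prove exponential concentration at the scale of the step size near sharp minima, and note that projected SGD on a half-line with a fixed step leads to Lindley's equation. They expect a limit law to exist, though in general not in simple form. We prove one for each inactive coordinate of an $\ell_1$ problem and identify it.

**Random walks.** We use the Sparre Andersen identity and ladder heights [14], as in the classical analysis of idle periods of a queue. Borovkov [15] and Vysotsky [16] describe the stationary law of a walk whose increments depend on its sign, using the extrema of two ordinary walks. Their walks are not thresholded at zero. Baule and Sollich [17] solve a dry-friction model that does stick at zero, for exponential jumps. We have not found the factorization of Proposition 1 in the literature.

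## 3 Problem Definition and Our Approach

**Notations.** Write $z_+=\max(z,0)$ and $\operatorname{soft}_\lambda(z)=\operatorname{sign}(z)(|z|-\lambda)_+$. Let $X$ be a bounded random variable with mean $\mu$, where $|\mu|<\lambda$. Let $S_n=X_1+\dots+X_n$ be a sum of independent copies, and define
$$\Pi_\lambda(X)=\exp\Big(-\sum_{n\ge1}\frac{\mathbb P(|S_n|>n\lambda)}{n}\Big).\tag{1}$$
The series converges by Hoeffding's inequality. We call $X$ *regular* if it has no atom outside $[-\lambda,\lambda]$.

### 3.1 Problem Definition

The objective is $F(\mathbf x)=f(\mathbf x)+\lambda\|\mathbf x\|_1$ on $\chi=[-R,R]^d$. In round $t$ the server averages the workers' messages into $\mathbf v_t$ and broadcasts $\mathbf q_t=Q(\mathbf v_t)$. The quantizer is *unbiased* if $\mathbb E[Q(\mathbf v)\mid\mathbf v]=\mathbf v$. Throughout, $\|\mathbf q_t\|_\infty\le G$, and the law of $\mathbf q_t$ given the past $\mathcal F_t$ depends only on $\mathbf x_t$.

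The update is
$$x_{t+1,i}=\operatorname{clip}_{[-R,R]}\Big(\operatorname{soft}_{\lambda\alpha_{t,i}}(x_{t,i}-\alpha_{t,i}q_{t,i})\Big).\tag{2}$$
QCMD adagrad takes $\alpha_{t,i}=\eta/H_{t,i}$ with $H_{t,i}=\delta+\|\mathbf q_{1:t,i}\|_2$ and $\eta,\delta>0$. Proximal SGD takes deterministic steps. As in the analysis in [1], we do not model the coordinate selection that precedes transmission.

We say that coordinate $i$ has **limiting sparsity** $p$ if
$$\mathbb P(x_{t,i}=0)\to p\qquad\text{and}\qquad\frac1T\sum_{t\le T}\mathbb 1\{x_{t,i}=0\}\to p\quad\text{a.s.}$$
It has **sparsity at most** $p$ if both upper limits are at most $p$.

### 3.2 The Soft-Thresholded Walk

Measured in units of the step size, an inactive coordinate near the optimum resembles the chain
$$Y_n=\operatorname{soft}_\lambda(Y_{n-1}+X_n).\tag{3}$$
Let $S'$ be an **independent** copy of the walk $S$, and put
$$A=\sup_{n\ge0}(S_n-n\lambda),\qquad B=\sup_{n\ge0}(-S'_n-n\lambda).$$

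**Proposition 1.**

(a) *The law of $A-B$ is stationary for (3). Any two copies of (3) driven by the same inputs almost surely coincide after finitely many steps.*

(b) *We have $\Pi_\lambda(X)\le\mathbb P(A=B)\le2\Pi_\lambda(X)$. If $X$ is regular, then $\mathbb P(A=B)=\Pi_\lambda(X)$.*

(c) *If $X$ is regular and $Y_0=0$, then for $0<z<1$,*
$$\sum_{n\ge0}z^n\,\mathbb P(Y_n=0)=\exp\Big(\sum_{n\ge1}\frac{z^n}{n}\,\mathbb P(|S_n|\le n\lambda)\Big).$$

The proof is in Appendix A.2.

**Remark.** A coordinate of QRDA adagrad vanishes after $n$ steps exactly when its gradient sum lies in $[-n\lambda,n\lambda]$. Suppose that the gradients are i.i.d. and regular, and let $w_n$ be the probability of this event. Let $c_n$ be the corresponding probability for constant-step mirror descent started at zero, with $R=\infty$. Differentiating (c) gives
$$n\,c_n=\sum_{k=1}^n w_k\,c_{n-k}.$$
So the sparsity curve of either method determines that of the other.

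### 3.3 Quantization Error

For small $\lambda$, formula (1) reduces to a single statistic.

**Proposition 2.** *Let $X$ be bounded, centered and not almost surely zero, with no atom except possibly at $0$. As $\lambda\downarrow0$,*
$$\Pi_\lambda(X)\sim\frac{2\lambda^2}{\mathbb P(X\ne0)\,\mathbb EX^2}.$$

The proof is in Appendix A.3.

**Remark.** An unbiased quantizer raises $\mathbb EX^2$, but it can lower $\mathbb P(X\neq0)$. For example, keeping a coordinate with probability $p$ and dividing it by $p$ leaves the product unchanged, although the error diverges as $p\to0$.

There is nevertheless a limit to what quantization can achieve. Let $v$ be a bounded input coordinate with mean $\mu$, where $|\mu|<\lambda$. Define
$$a_\pm=\mathbb E(\pm v-\lambda)_+,\qquad a=a_++a_-,\qquad r_\pm=\frac{a_\pm}{\lambda\mp\mu},\qquad \Pi^*=\frac1{(1+r_+)(1+r_-)}.\tag{4}$$

**Proposition 3.** *Let $X$ be bounded with $\mathbb E[X\mid v]=v$. Then $\Pi_\lambda(X)\le\Pi^*$. Whether or not $X$ is regular,*
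$$\mathbb P(A=B)\le\min\Big\{2\Pi^*,\ \frac1{1+r_++r_-}\Big\}.\tag{5}$$

The proof is in Appendix A.4.

### 3.4 Two-Bit Quantization

The ceiling depends only on the mean and on the expected excess beyond $\pm\lambda$. A quantizer that never rounds across $\pm\lambda$ preserves these quantities.

Fix $s\ge4\lambda$ that bounds all input coordinates in absolute value. In each round, draw one $\tilde s$ uniformly from $[s,s+\lambda]$. The quantizer $Q_s$ rounds each coordinate without bias to one of its two neighbors in
$$\{-\tilde s,\ -\lambda,\ \lambda,\ \tilde s\}.$$
Randomizing $\tilde s$ makes the output regular. A message consists of $2d$ bits and one scalar, as for the ternary encoding in [1].

**Proposition 4.** *Let*
$$\theta=1+\min\Big\{2,\ \ \frac{2\lambda}{s-\lambda}+\frac{4\max(a_+,a_-)}{\lambda-|\mu|},\ \ 18\Big(\frac\lambda a\Big)^{1/3}\Big\}.\tag{6}$$
*Then*
$$\Pi_\lambda(Q_s(v))\ \ge\ \frac1{(1+\theta r_+)(1+\theta r_-)}\ \ge\ \max\Big\{\frac{\Pi^*}{\theta^2},\ (\Pi^*)^\theta\Big\}.\tag{7}$$

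The proof is in Appendix A.5.

**Remark.** We always have $\theta\le3$, however large $s$ and the quantization error are. So $Q_s$ achieves at least $\Pi^*/9$, and its rate of false nonzeros $1-\Pi_\lambda$ is at most $3(1-\Pi^*)$.

Both losses vanish as $\theta\to1$. This happens in the dense regime $a/\lambda\to\infty$. It also happens in the sparse regime $a/(\lambda-|\mu|)\to0$, provided that $s/\lambda\to\infty$. In the sparse regime, (5) shows that the rate of false nonzeros is asymptotically optimal even among irregular quantizers.

## 4 Convergence Analysis

We now pass from the chain (3) to the algorithm, whose coordinates interact and whose steps depend on the gradients.

Fix a point $\bar{\mathbf x}$ and a coordinate $i$, and let $X$ have the law of $q_i$ at $\bar{\mathbf x}$. We call the noise *continuous* at $\bar{\mathbf x}$ if the law of $q_i$ at $\mathbf x$ converges weakly to that of $X$ as $\mathbf x\to\bar{\mathbf x}$. We call it *regular* there if, in addition, $X$ is regular and $\mathbb P_{\mathbf x}(|q_i|\le\lambda)\to\mathbb P(|X|\le\lambda)$. Continuous noise is automatically regular when $X$ has no atom except at $0$.

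**Theorem 1.** *Consider (2) with $R\le\infty$ and positive steps. Assume that:*

- *almost surely, $\mathbf x_t$ converges to a deterministic point $\bar{\mathbf x}$ with $\bar x_i=0$;*
- *almost surely, $\alpha_{t,i}\to0$ and $|1/\alpha_{t,i}-1/\alpha_{t-1,i}|\le C$;*
- *the noise is continuous at $\bar{\mathbf x}$, and $|\mathbb EX|<\lambda$.*

*Then $x_{t,i}/\alpha_{t-1,i}$ converges in law to $B-A$, and coordinate $i$ has sparsity at most $\mathbb P(A=B)$. If the noise is regular at $\bar{\mathbf x}$, the limiting sparsity exists and equals $\Pi_\lambda(X)$.*

The proof is in Appendix A.6.

Theorem 1 needs neither convexity nor unbiasedness, so it covers threshold quantization whenever its hypotheses hold. For unbiased quantizers on convex problems, convergence can be proved.

**Lemma 1.** *Let $R<\infty$, let $f$ be convex and continuously differentiable, and let $F$ have a unique minimizer $\mathbf x^*$ on $\chi$. Suppose that $\mathbb E[\mathbf q_t\mid\mathcal F_t]=\nabla f(\mathbf x_t)$ and $\mathbb E[q_{t,j}^2\mid\mathcal F_t]\ge c>0$ for all $t,j$. Then the iterates of QCMD adagrad converge to $\mathbf x^*$ almost surely.*

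**Theorem 2.** *Run QCMD adagrad with an unbiased $Q$ under the assumptions of Lemma 1. Let $x_i^*=0$ and $|\partial_if(\mathbf x^*)|<\lambda$. Define (4) from the law of $v_i$ at $\mathbf x^*$.*

(a) *If the noise is continuous at $\mathbf x^*$, then $\sqrt t\,x_{t,i}$ converges in law to $\eta(B-A)/\sqrt{\mathbb EX^2}$, and the sparsity is at most the right side of (5).*

(b) *If the noise is regular at $\mathbf x^*$, the limiting sparsity is $\Pi_\lambda(X)\le\Pi^*$.*

(c) *If $Q=Q_s$ and the law of $v_i$ is weakly continuous at $\mathbf x^*$, then the noise is regular and the limiting sparsity satisfies (7).*

Both results are proved in Appendix A.7.

**Remark.** The limiting sparsity does not depend on $\eta$, $\delta$ or the starting point. Under these assumptions, a dependence on $\eta$ such as the one described in [1] can only be a finite-time effect for strictly inactive coordinates.

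## 5 Examples

All values in this section are computed from the results above. We report no experiments.

### 5.1 Equal Error, Different Sparsity

Let $f(\mathbf x)=\mathbb E\sum_jh(x_j-\xi_j)$, where $h$ is the Huber loss with $h'=\operatorname{clip}_{[-1,1]}$ and the $\xi_j$ are independent and uniform on $[-1,1]$. Use one sample per round. Then $\mathbf x^*=0$ for every $\lambda$, and the gradient coordinates there are independent and uniform on $[-1,1]$.

The table takes $\lambda\downarrow0$ first and then $d\to\infty$.

| Scheme | Mean squared error | Limiting sparsity $/\lambda^2$ |
|---|---|---|
| Full precision | $0$ | $6$ |
| Added independent uniform noise of variance $1/6$ | $1/6$ | $4$ |
| Random sparsification, $p=2/3$ | $1/6$ | $6$ |
| TernGrad with scale $\lVert\mathbf v\rVert_\infty$ | $1/6$ | $8$ |
| $Q_s$ with $s=1$ | $1/6$ | $16$ (the ceiling) |

The first four rows follow from Proposition 2. In rows two to four, $\mathbb EX^2$ is $1/2$, while $\mathbb P(X\ne0)$ is $1$, $2/3$ and $1/2$ respectively. The last row follows from Propositions 3 and 4.

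The gain also occurs at moderate $\lambda$. For $\lambda=1/2$, the first three terms of (1) at full precision are $1/2$, $1/8$ and $3/64$, so the sparsity is below $0.52$. Here $r_\pm=1/8$, and $s=10.5$ gives $\theta=1.6$. Thus $Q_s$ has sparsity at least $25/36>0.69$, against a ceiling of $64/81\approx0.79$.

### 5.2 Comparison with Full Precision

Let $v$ have any fixed bounded, centered, atomless law.

**Small $\lambda$.** We have $\Pi^*\sim4\lambda^2/(\mathbb E|v|)^2$ and $\theta\to1$, so
$$\lim_{\lambda\downarrow0}\frac{\Pi_\lambda(Q_s(v))}{\Pi_\lambda(v)}=\frac{2\,\mathbb Ev^2}{(\mathbb E|v|)^2}>2.$$
For Gaussians conditioned on growing symmetric intervals, this factor tends to $\pi$.

**Large $\lambda$.** Suppose that $\mathbb P(|v|>\lambda)>0$. The first term of (1) and the bound (7) give
$$\frac{\log(1/\Pi_\lambda(Q_s(v)))}{\log(1/\Pi_\lambda(v))}\le\frac3\lambda\,\mathbb E\big[\,|v|-\lambda\ \big|\ |v|>\lambda\big].$$
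For $N(0,\sigma^2)$ conditioned on a symmetric interval, the density beyond $\lambda$ decays at exponential rate at least $\lambda/\sigma^2$. The right side is therefore at most $3\sigma^2/\lambda^2$. When $\lambda\gg\sigma$, two-bit gradients give fewer false nonzeros than exact gradients, by a factor of order at least $\lambda^2/\sigma^2$.

### 5.3 Quantization at the Workers

Quantizing before averaging can lower the ceiling itself. Let the $M$ workers have i.i.d. centered gradient coordinates $g$ at the optimum, with $m=\mathbb E|g|>0$ and $\sigma^2=\mathbb Eg^2$. If they send exact gradients, then $a_\pm\le\sigma/(2\sqrt M)$. A server using $Q_s$ then achieves sparsity at least $\big(1+3\sigma/(2\lambda\sqrt M)\big)^{-2}$.

Suppose instead that each worker rounds without bias to adjacent points of $\{-b,0,b\}$. Then $v=bN/M$, where $\mathbb EN^2=k:=Mm/b$ and $\mathbb EN^4\le k+3k^2$. Hölder's inequality gives $\mathbb E|N|\ge k/\sqrt{1+3k}$. Since $\lambda+a_\pm\ge\mathbb E|v|/2$,
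$$\Pi^*\le\frac{4\lambda^2}{m^2}\Big(1+\frac{3Mm}{b}\Big).$$
So the ceiling is at most $16\lambda^2/m^2$ for all $M\le b/m$. Coarse ternary messages lose the cancellation between workers, and no unbiased server quantizer can recover it.

## 6 Conclusion

The limiting sparsity of QCMD adagrad on a strictly inactive coordinate is given by (1). A suitable unbiased quantizer can raise it above the full-precision value, and two bits per coordinate come within a universal factor of the best possible. We have not determined the exact optimum between the dense and sparse regimes, the speed of convergence to (1), or the effect of the coordinate selection step of [1].

## References

[1] K. Xu, J. Wangni, Y. Zhang, D. Ye, J. Wu, P. Zhao. Quantized adaptive subgradient algorithms and their applications. arXiv:2208.05631.

[2] J. Duchi, E. Hazan, Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. JMLR, 2011.

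[3] D. Alistarh et al. QSGD: Communication-efficient SGD via gradient quantization and encoding. NeurIPS, 2017.

[4] W. Wen et al. TernGrad: Ternary gradients to reduce communication in distributed deep learning. NeurIPS, 2017.

[5] J. Wangni, J. Wang, J. Liu, T. Zhang. Gradient sparsification for communication-efficient distributed optimization. NeurIPS, 2018.

[6] F. Li, B. Zhang, B. Liu. Ternary weight networks. arXiv:1605.04711.

[7] L. Xiao. Dual averaging methods for regularized stochastic learning and online optimization. JMLR, 2010.

[8] S. Lee, S. Wright. Manifold identification in dual averaging for regularized stochastic online learning. JMLR, 2012.

[9] J. Duchi, F. Ruan. Asymptotic optimality in stochastic optimization. Annals of Statistics, 2021.

[10] C. Poon, J. Liang, C.-B. Schönlieb. Local convergence properties of SAGA/Prox-SVRG and acceleration. ICML, 2018.

[11] J. Qiu, L. Jiang, A. Milzarek. A normal map-based proximal stochastic gradient method: Convergence and identification properties. arXiv:2305.05828.

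[12] Z. Qin, J. Liang. Partial smoothness, subdifferentials and set-valued operators. arXiv:2501.15540.

[13] K. Law, N. Walton, S. Yang. Exponential concentration in stochastic approximation. arXiv:2208.07243.

[14] W. Feller. *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley, 1971.

[15] A. A. Borovkov. A limit distribution for an oscillating random walk. Theory of Probability and Its Applications 25, 1981.

[16] V. Vysotsky. Stationary switching random walks. arXiv:2403.04620.

[17] A. Baule, P. Sollich. Rectification of asymmetric surface vibrations with dry friction: An exactly solvable model. arXiv:1211.0241.

## A Appendix

### A.1 Preliminaries

We use two classical facts about a real random walk $W_n$ started at zero.

**(F1)** [14, §XII.7]. For $I=(0,\infty)$ or $I=(-\infty,0]$, and $0<z<1$,
$$\sum_{n\ge0}z^n\,\mathbb P(W_1,\dots,W_n\in I)=\exp\Big(\sum_{n\ge1}\frac{z^n}n\,\mathbb P(W_n\in I)\Big).$$

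**(F2)** [14, §§XVIII.3–5]. Suppose that the increments are centered with variance $\sigma^2\in(0,\infty)$. Then the mean absolute values of the first strict ascending ladder height and the first weak descending ladder height have product $\sigma^2/2$.

Define
$$\tau_\pm=\inf\{n\ge1:\pm S_n\le n\lambda\},\qquad\Gamma_\pm=\lambda\tau_\pm\mp S_{\tau_\pm}\ge0.$$
Apply (F1) to $\pm S_n-n\lambda$ with $I=(0,\infty)$ and let $z\uparrow1$. Together with Wald's identity, this gives
$$\frac1{\Pi_\lambda(X)}=\mathbb E\tau_+\,\mathbb E\tau_-,\qquad(\lambda\mp\mu)\,\mathbb E\tau_\pm=\mathbb E\Gamma_\pm.\tag{8}$$
The event $\{\tau_\pm=1\}$ contributes $\mathbb E(\lambda\mp X)_+=\lambda\mp\mu+\mathbb E(\pm X-\lambda)_+$ to $\mathbb E\Gamma_\pm$. Hence
$$\mathbb E\tau_\pm=1+\frac{\mathbb E(\pm X-\lambda)_++\mathbb E[\Gamma_\pm;\tau_\pm>1]}{\lambda\mp\mu}.\tag{9}$$

The *size* of a sequence of events $(E_t)$ is the least $c$ such that $\limsup\mathbb P(E_t)\le c$ and, almost surely, $\limsup T^{-1}\sum_{t\le T}\mathbb 1_{E_t}\le c$. Size is subadditive and invariant under shifts of the index. It is zero if almost surely only finitely many $E_t$ occur. By the martingale strong law, it is also zero if $E_t\in\mathcal F_{t+1}$ and $\mathbb P(E_t\mid\mathcal F_t)\to0$ almost surely.

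We also need a standard drift estimate.

**Lemma 2.** *Let $\xi_t$ be martingale differences with $|\xi_t|\le b$, and let $\gamma>0$. Set $W_1=0$ and $W_{t+1}=(W_t+\xi_t-\gamma)_+$. Then $W_t=O(\log t)$ almost surely, and the size of $\{W_t>K\}$ tends to zero as $K\to\infty$.*

*Proof.* We have $W_t=\max_{0\le n<t}(\xi_{t-n}+\dots+\xi_{t-1}-n\gamma)$. Azuma's inequality gives
$$\mathbb P(W_t>K)\le\sum_{n\ge1}e^{-(K+n\gamma)^2/(2nb^2)}\le C_0e^{-K\gamma/b^2}.$$
The first claim follows by Borel–Cantelli, and also $\sup_t\mathbb EW_t^2<\infty$. Next, sum the inequality
$$W_{t+1}^2\le W_t^2+2W_t\xi_t-2\gamma W_t+(b+\gamma)^2.$$
The martingale $\sum_{t\le T}W_t\xi_t$ has $L^2$-bounded increments, so it is $o(T)$ almost surely. Thus $\limsup T^{-1}\sum_{t\le T}W_t\le(b+\gamma)^2/(2\gamma)$. Markov's inequality completes the proof. ∎

### A.2 Proof of Proposition 1

**Factorization.** For $0<z\le1$, let $A_z$ and $B_z$ be the suprema defining $A$ and $B$, restricted to $n\le N$ and $n\le N'$. Here $N$ and $N'$ are independent of each other and of the walks, with $\mathbb P(N\ge n)=\mathbb P(N'\ge n)=z^n$. In particular, $A_1=A$ and $B_1=B$.

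Let $X$ be independent of $(A_z,B_z)$. Conditioning on the first step gives
$$\mathbb P(A_z>w)=z\,\mathbb P(A_z+X-\lambda>w)\qquad(w\ge0).$$
For $y\ge0$ we may substitute $w=y+B_z$, because $B_z$ is independent and nonnegative. This yields
$$\mathbb P(A_z-B_z>y)=z\,\mathbb P\big(\operatorname{soft}_\lambda(A_z-B_z+X)>y\big).$$
Exchanging the roles of $A_z$ and $B_z$ gives the same identity on $(-\infty,-y)$. So the law $\nu_z$ of $A_z-B_z$ satisfies
$$\nu_z=(1-z)\delta_0+z\,\nu_zP,\tag{10}$$
where $P$ is the transition kernel of (3). At $z=1$ this is stationarity.

**The atom at zero.** Multiply (F1), with $I=(-\infty,0]$, by $1-z$. We obtain
$$\mathbb P(A_z=0)\,\mathbb P(B_z=0)=\exp\Big(-\sum_{n\ge1}\frac{z^n}n\,\mathbb P(|S_n|>n\lambda)\Big),\tag{11}$$
and the case $z=1$ follows by taking the limit.

A positive value of $S_n-n\lambda$ requires some $X_k>\lambda$. For regular $X$, it follows that $A_z$ has no positive atom, so (11) equals $\mathbb P(A_z=B_z)$. For $z<1$, iterating (10) gives $\nu_z=(1-z)\sum_nz^n\delta_0P^n$. This proves (c) and the regular case of (b).

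For general $X$, put $Z=A-B+X$ and $U=A+X-\lambda$. The pair $(U_+,B)$ has the law of $(A,B)$. Therefore
$$c:=\mathbb P(A=B>0)=\mathbb P(U=B>0)\le\mathbb P(Z=\lambda).$$
Likewise $c\le\mathbb P(Z=-\lambda)$. By stationarity,
$$\Pi_\lambda(X)+c=\mathbb P(A=B)=\mathbb P(|Z|\le\lambda)\ge2c.$$
Hence $c\le\Pi_\lambda(X)$, which proves (b).

**Coalescence.** Stationarity gives $\mathbb P(Z\ge-\lambda)=\mathbb P(A\ge B)=\mathbb P(U_+\ge B)$. Also $\mathbb P(Z\ge\lambda)=\mathbb P(U\ge B)$. The difference is $\mathbb P(U<0)\,\mathbb P(B=0)$, which is positive. So $Z\in[-\lambda,\lambda-\varepsilon]$ with positive probability, for some $\varepsilon>0$.

By Poincaré recurrence, with positive probability the stationary chain has $Y_{n-1}+X_n$ in this interval infinitely often. Each such step ends at $0$, so the same holds for the chain started at $0$. Thus $0$ is recurrent, and an excursion from $0$ ends in this way with positive probability. Excursions are i.i.d., so the chain started at $0$ almost surely makes infinitely many such steps.

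Consider a copy started above $0$. Its distance from the chain started at $0$ never increases. At each such step, the distance either vanishes or falls by at least $\varepsilon$. The two chains therefore meet. Copies started below $0$ are handled symmetrically. ∎

### A.3 Proof of Proposition 2

The centered walk has finite ladder times. On almost every path, for all sufficiently small $\lambda$, the time $\tau_+$ equals $\inf\{n\ge1:S_n\le0\}$. Since $\Gamma_+\le\|X\|_\infty+\lambda$, bounded convergence shows that $\mathbb E\Gamma_+$ tends to the mean absolute weak descending ladder height. Similarly, $\mathbb E\Gamma_-$ tends to the mean weak ascending ladder height.

Almost surely, $S_n=0$ forces $X_1=\dots=X_n=0$. So the weak ascending height is zero exactly when $X_1=0$. Conditioned on being positive, it has the law of the strict ascending height. By (F2),
$$\mathbb E\Gamma_+\,\mathbb E\Gamma_-\to\tfrac12\,\mathbb P(X\ne0)\,\mathbb EX^2.$$
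Now apply (8) with $\mu=0$. ∎

### A.4 Proof of Proposition 3

Jensen's inequality gives $\mathbb E(\pm X-\lambda)_+\ge a_\pm$. By (9), $\mathbb E\tau_\pm\ge1+r_\pm$, so (8) gives $\Pi_\lambda(X)\le\Pi^*$. Proposition 1(b) then gives the first bound in (5).

For the second bound, let $Y=A-B$, which is integrable by Hoeffding's inequality. Stationarity and Jensen's inequality give
$$\mathbb EY_+=\mathbb E(Y+X-\lambda)_+\ge\mathbb EY_+-(\lambda-\mu)\,\mathbb P(Y>0)+a_+\,\mathbb P(Y=0).$$
Thus $\mathbb P(Y>0)\ge r_+\mathbb P(Y=0)$. Similarly, $\mathbb P(Y<0)\ge r_-\mathbb P(Y=0)$. The three probabilities sum to one, and the bound follows. ∎

### A.5 Proof of Proposition 4

Let $X=Q_s(v)$. Rounding never crosses $\pm\lambda$, so $\mathbb E(\pm X-\lambda)_+=a_\pm$. Moreover,
$$p_\pm:=\mathbb P(\pm X>\lambda)=a_\pm\,\mathbb E\frac1{\tilde s-\lambda}\in\Big[\frac{a_\pm}s,\ \frac{a_\pm}{s-\lambda}\Big].$$
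Write $\tau=\tau_+$ and $\Gamma=\Gamma_+$, so that $\mathbb P(\tau>1)=p_+$. By (8), (9) and symmetry, the first inequality in (7) follows from
$$\mathbb E[\Gamma;\tau>1]\le(\theta-1)\,a_+.$$
We may assume that $a_+>0$, and we verify this for each term in (6). Since $s\ge4\lambda$, we have $s+2\lambda\le2(s-\lambda)$ and $s\le\frac43(s-\lambda)$.

**First term.** Always $\Gamma\le s+2\lambda$. Hence $\mathbb E[\Gamma;\tau>1]\le2a_+$, and (9) gives $\mathbb E\tau-1\le3r_+$.

**Second term.** Unless $X_\tau<-\lambda$, we have $\Gamma\le2\lambda$. Also,
$$\mathbb P(\tau>1,\ X_\tau<-\lambda)\le p_-\sum_{n\ge2}\mathbb P(\tau\ge n)\le3r_+p_-.$$
Therefore
$$\mathbb E[\Gamma;\tau>1]\le2\lambda p_++3sr_+p_-\le a_+\Big(\frac{2\lambda}{s-\lambda}+\frac{4a_-}{\lambda-\mu}\Big).$$

**Third term.** We may assume that $a\ge\lambda$, since otherwise the first term is smaller. Write
$$S_n-n\lambda=sN_n-D_n,$$
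where $N_n$ is the number of steps above $\lambda$ minus the number of steps below $-\lambda$. Checking the four levels shows that every increment of $D_n$ lies in $[0,2\lambda]$.

Condition on $\tau>1$, that is, on $N_1=1$. For $1\le n<\tau$ we have $sN_n>D_n\ge0$, so $N_n\ge1$. Hence $\tau$ is no later than the first return of $N$ to zero. Also $N_\tau\ge0$, so $\Gamma\le D_\tau\le2\lambda\tau$.

The nonzero steps of $N$ form a simple walk that moves up with probability $a_+/a$. Since
$$|a_+-a_-|=\big|\mu-\mathbb E\operatorname{clip}_{[-\lambda,\lambda]}(v)\big|\le2\lambda,$$
this probability is within $\lambda/a$ of $1/2$. A symmetric simple walk started at $1$ avoids zero for $k$ steps with probability $2^{-k}\binom{k}{\lfloor k/2\rfloor}\le k^{-1/2}$. Coupling step by step, $N$ avoids zero during its next $k$ nonzero steps with probability at most $k^{-1/2}+k\lambda/a$.

The last of those $k$ steps occurs at mean time $1+k/(p_++p_-)\le2ks/a$, because $a\le s$. Consequently
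$$\mathbb E[\Gamma\mid\tau>1]\le(s+2\lambda)\Big(\frac1{\sqrt k}+\frac{k\lambda}a\Big)+\frac{4\lambda ks}a\le(s-\lambda)\Big(\frac2{\sqrt k}+\frac{8k\lambda}a\Big).$$
With $k=\lceil(a/\lambda)^{2/3}\rceil$, the last bracket is at most $18(\lambda/a)^{1/3}$. Multiplying by $p_+$ gives the claim.

Finally, the second inequality in (7) follows from $1+\theta r\le\min\{\theta(1+r),(1+r)^\theta\}$. ∎

### A.6 Proof of Theorem 1

Drop the index $i$. Put $u_t=-x_t/\alpha_{t-1}$ and $\rho_t=\alpha_{t-1}/\alpha_t$. Almost surely, clipping is eventually inactive, and from then on
$$u_{t+1}=\operatorname{soft}_\lambda(\rho_tu_t+q_t).\tag{12}$$
The assumptions give $|\rho_t-1|\le C\alpha_{t-1}\to0$ and $|(\rho_t-1)u_t|\le C|x_t|\to0$.

**Step 1: tightness.** Let $\mu=\mathbb EX$, $\gamma=(\lambda-|\mu|)/3$ and $\xi_t=q_t-\mathbb E[q_t\mid\mathcal F_t]$. Continuity and boundedness give $\mathbb E[q_t\mid\mathcal F_t]\to\mu$. So eventually
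$$(u_{t+1})_+\le\big((u_t)_++\xi_t-2\gamma\big)_+.$$
With $W_t$ from Lemma 2, this implies
$$(u_{t+1})_+-W_{t+1}\le\big((u_t)_+-W_t-\gamma\big)_+.$$
Hence $(u_t)_+\le W_t$ eventually. The negative part is treated in the same way. So the size of $\{|u_t|>K\}$ tends to zero as $K\to\infty$.

**Step 2: coupling with i.i.d. noise.** Let $J_{\mathbf x}$ be the quantile function of $q_i$ at $\mathbf x$. After adding independent randomness to the filtration, we can write $q_t=J_{\mathbf x_t}(U_t)$, where $U_t$ is uniform, $\mathcal F_{t+1}$-measurable and independent of $\mathcal F_t$. Then the variables $X_t=J_{\bar{\mathbf x}}(U_t)$ are i.i.d. copies of $X$. Weak convergence implies almost everywhere convergence of quantile functions. So $\{|q_t-X_t|>\beta\}$ has size zero for every $\beta>0$.

Suppose that the noise is regular. The probabilities $\mathbb P_{\mathbf x}(q_i>\lambda)$ and $\mathbb P_{\mathbf x}(q_i<-\lambda)$ are lower semicontinuous at $\bar{\mathbf x}$, and their sum is continuous there. Hence each is continuous. The corresponding events are end intervals in $U_t$, so $\{|X_t|\le\lambda<|q_t|\}$ also has size zero.

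**Step 3: comparison on a window.** Fix $\varepsilon>0$. Choose $K$ such that:

- $\{|u_t|>K\}$ has size at most $\varepsilon$;
- $\mathbb P(|A-B|>K)\le\varepsilon$;
- no variable $\pm K+S_n$ has an atom in $\lambda\mathbb Z$.

The last condition excludes only countably many values. By Proposition 1(a), choose $L$ such that the chains (3) started at $\pm K$ meet within $L$ steps with probability at least $1-\varepsilon$.

Run chains $Y^\pm$ from $\pm K$ with inputs $X_{t-L},\dots,X_{t-1}$, and put $\hat Y_t=Y_L^+$. The sequence $\hat Y_t$ is stationary and $L$-dependent, so it obeys the strong law. A stationary chain that starts in $[-K,K]$ stays between $Y^-$ and $Y^+$. Thus the law of $\hat Y_t$ is within $2\varepsilon$ of that of $A-B$ in total variation.

Run chains $\tilde Y^\pm$ from $\pm K$ over the same window, using the maps in (12). These maps are nondecreasing. So for large $t$,
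$$|u_{t-L}|\le K\quad\Longrightarrow\quad\tilde Y_L^-\le u_t\le\tilde Y_L^+.\tag{13}$$
Suppose that $|\rho_j-1|\le\beta$ and $|q_j-X_j|\le\beta$ throughout the window, where $\beta\le1$. The exceptions have size zero. By induction, the states of $\tilde Y^\pm$ and $Y^\pm$ differ by at most $C'\beta$, and so do the arguments passed to $\operatorname{soft}_\lambda$. Here $C'$ depends only on $K$, $L$ and $G$.

Taking $C'\beta\le\varepsilon$ shows that $\{|u_t-\hat Y_t|>\varepsilon\}$ has size at most $2\varepsilon$. Now let $\varepsilon\to0$. For every bounded Lipschitz $\Phi$, both $\mathbb E\Phi(u_t)$ and, almost surely, the time average of $\Phi(u_t)$ converge to $\mathbb E\Phi(A-B)$. This proves convergence in law. Lipschitz functions decreasing to $\mathbb 1_{\{0\}}$ give the upper bound on sparsity.

**Step 4: exact zeros.** Assume that the noise is regular. Call a step of $Y^\pm$ *idle* if it starts at zero and its input lies in $[-\lambda,\lambda]$. We claim that almost surely no non-idle step has argument exactly $\pm\lambda$. Number the inputs within the window, and consider a non-idle step $k$.

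- If the chain has not yet visited zero, the argument lies in $\pm K+S_k+\lambda\mathbb Z$. The choice of $K$ covers this case.
- Otherwise, the argument lies in $X_l+\dots+X_k+\lambda\mathbb Z$, where $l\le k$ is the most recent step starting at zero. Then $|X_l|>\lambda$, and on this event the sum has no atom, by regularity.

This proves the claim. We can therefore choose $\beta$ so small that, with probability at least $1-\varepsilon$, all non-idle arguments of both chains are farther than $C'\beta$ from $\pm\lambda$.

On this event, and outside the exceptions of size zero, $\tilde Y^\pm$ and $Y^\pm$ have the same sign in $\{-1,0,1\}$ at every step. At a non-idle step, this follows from the margin. At an idle step, $\tilde Y^\pm$ starts at zero by induction, and its input lies in $[-\lambda,\lambda]$ by Step 2.

By (13), the events $\{\operatorname{sign}u_t\ne\operatorname{sign}\hat Y_t\}$ have size at most $3\varepsilon$. Letting $\varepsilon\to0$, the limiting sparsity is $\mathbb P(A=B)$. This equals $\Pi_\lambda(X)$ by Proposition 1(b). ∎

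### A.7 Proofs of Lemma 1 and Theorem 2

**Lemma 1.** The martingale strong law gives $\liminf H_{t,j}/\sqrt t\ge\sqrt c$ almost surely. Also $H_{t,j}\le(\delta+G)\sqrt t$. Since the gradients are bounded, it follows that $H_{t,j}-H_{t-1,j}\to0$ and $\mathbf x_{t+1}-\mathbf x_t\to0$.

Put $V_t=\sum_jH_{t-1,j}(x_{t,j}-x_j^*)^2$. The point $\mathbf x_{t+1}$ minimizes
$$\eta\langle\mathbf q_t,\mathbf x\rangle+\eta\lambda\|\mathbf x\|_1+\tfrac12\sum_jH_{t,j}(x_j-x_{t,j})^2$$
on $\chi$. Strong convexity therefore gives
$$V_{t+1}\le\sum_jH_{t,j}(x_{t,j}-x^*_j)^2-2\eta\big(\langle\mathbf q_t,\mathbf x_{t+1}-\mathbf x^*\rangle+\lambda\|\mathbf x_{t+1}\|_1-\lambda\|\mathbf x^*\|_1\big).$$
By the limits above and convexity of $f$, almost surely
$$V_{t+1}\le V_t-2\eta\big(F(\mathbf x_t)-F(\mathbf x^*)\big)+\xi_t+o(1).$$
Here $\xi_t=-2\eta\langle\mathbf q_t-\nabla f(\mathbf x_t),\mathbf x_t-\mathbf x^*\rangle$ is a bounded martingale difference.

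Fix $\varepsilon>0$. If $V_t>\varepsilon\sqrt t$, then $\|\mathbf x_t-\mathbf x^*\|_2^2\ge\varepsilon/(\delta+G)$. By compactness and uniqueness, there is a constant $\gamma>0$ such that $2\eta(F(\mathbf x_t)-F(\mathbf x^*))\ge3\gamma$ whenever this happens.

Take $W_t$ from Lemma 2 and set $D_t=V_t-\varepsilon\sqrt t-W_t$. Once the $o(1)$ term is below $\gamma$, there are two cases:

- if $V_t>\varepsilon\sqrt t$, then $D_{t+1}\le D_t-\gamma$;
- otherwise, $D_{t+1}\le2\gamma$.

So $D_t\le2\gamma$ eventually, and $V_t\le\varepsilon\sqrt t+O(\log t)$. Since $\varepsilon$ is arbitrary, $V_t=o(\sqrt t)$. The lower bound on $H_{t,j}$ now gives $\mathbf x_t\to\mathbf x^*$. ∎

**Theorem 2.** Lemma 1 and its proof give $\mathbf x_t\to\mathbf x^*$ and $\alpha_{t,i}\to0$. Also $|1/\alpha_{t,i}-1/\alpha_{t-1,i}|\le G/\eta$ and $\mathbb EX=\partial_if(\mathbf x^*)$. So Theorem 1 applies. Continuity of the noise and the martingale strong law give $H_{t,i}/\sqrt t\to\sqrt{\mathbb EX^2}$. Together with Proposition 3, this proves (a) and (b).

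For (c), let $\Phi$ be bounded and continuous. The function $w\mapsto\mathbb E\Phi(Q_s(w))$ is continuous and piecewise linear on $[-s,s]$, so the noise is continuous. The output of $Q_s$ has no atom outside $[-\lambda,\lambda]$. Finally,
$$\mathbb P_{\mathbf x}(|q_i|>\lambda)=\mathbb E_{\mathbf x}(|v_i|-\lambda)_+\cdot\mathbb E\frac1{\tilde s-\lambda}$$
is continuous at $\mathbf x^*$. The noise is therefore regular, and Proposition 4 applies. ∎
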